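\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\size}[1]{\|#1\|}
\newcommand{\again}[2]{\bigskip\noindent{\bf #1} ({\em #2}).}

\title{How large a ghost can grow:\\
The worst-case size after forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forgetting variables from a propositional formula may enlarge it
exponentially. This article determines the base of the exponential when the
formula and the result are in CNF, the result has no auxiliary variables, and
size is the number of literal occurrences. For Horn formulae of size $n$, the
smallest result has size $\Theta(n\,3^{n/7})$ in the worst case. A result, not
necessarily the smallest, can be computed in time $3^{n/7}n^{O(1)}$. For
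unrestricted CNF formulae the worst case is $2^{n/3+o(n)}$, and is reached by
forgetting $O(\sqrt n)$ variables from a formula with at most three literals
per clause. With fewer variables the exponent falls in steps. If at most
$n^\gamma$ variables are forgotten, where $0<\gamma<1$ is fixed and $1/\gamma$
is not an integer, the worst case is $2^{n/(\lceil 1/\gamma\rceil+1)+o(n)}$.
\end{abstract}

\section{Introduction}

Formulae that grow when variables are removed have been met in several areas.

\begin{itemize}
\item In databases, the functional dependencies that hold on a subset of the
attributes may only have exponentially large covers~\cite{fjt,gottlob}.

\item In logic programming, forgetting an atom may square the size of a
program, and forgetting many may blow it up exponentially~\cite{dw}.

\item In satisfiability, preprocessors guard against growth by refusing the
variable eliminations that enlarge the formula~\cite{niver}.

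\item In propositional logic, results of polynomial size do not always exist
unless ${\rm NP}\cap{\rm coNP}\subseteq{\rm P/poly}$~\cite{llm}. If the result
has to be in conjunctive normal form (CNF), an exponential lower bound holds
unconditionally, even for definite Horn formulae~\cite{common}.
\end{itemize}

Liberatore~\cite{ghosts} studied the size after forgetting as a subject of its
own. He measured it in literal occurrences, separated the Horn case from the
general one, and proved that comparing it with a given bound is hard in both,
even if the original formula is minimal. Like the works above, he pointed out
that the increase may be exponential.

Which exponential?

A formula of size $n$ has at most $n$ variables, so $2^n$ clauses always
suffice. The classical example~\cite{fjt} stays far below that. It consists of
the following implications, where $i$ ranges from $1$ to $m$.
\[
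y_{i1}\to x_i \qquad y_{i2}\to x_i \qquad x_1\wedge\cdots\wedge x_m\to g
\]
Once the variables $x_i$ are forgotten, every way of choosing between $y_{i1}$
and $y_{i2}$ needs a clause of its own. A formula of size $n=5m+1$ turns into
$2^m$ clauses, about $1.149^n$. Three alternatives for each $x_i$ do slightly
better: size $7m+1$ turns into $3^m$ clauses, about $1.170^n$. Four
alternatives do worse than three.

These formulae use little of what Horn logic offers. A Horn formula may reuse a
derived variable many times, contain cycles and simulate any monotone circuit.
The first result of this article is that none of this helps. Up to a constant
factor, three alternatives are the worst case among all Horn formulae.

General formulae can do much more. Arrange the remembered variables $y_{ij}$ in
a matrix. Let the variables $a_i$ select at least one row, and let the
variables $z_j$ select more than half of the columns. For every cell, write
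\[
a_i\wedge z_j\to y_{ij}.
\]
After forgetting everything but the matrix, the formula says that some row has
a majority of true entries. In CNF this takes almost a factor of two for each
cell. Before forgetting, a cell only took three literals. The clauses that
count the selected columns are written once and serve all rows, which makes
their size negligible. The growth is about $2^{n/3}$, or $1.260^n$. The second
result is that no CNF formula has a larger base.

The matrix example forgets only about $\sqrt n$ variables. An array of $w$
dimensions forgets about $n^{1/w}$, and spends $w+1$ literals on each cell. The
third result is that this trade-off is optimal as well.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
formula of size $n$ & variables forgotten & worst-case minimal CNF size\\
\hline
Horn & any number & $\Theta(n\,3^{n/7})$\\
CNF & any number & $2^{n/3+o(n)}$\\
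CNF & at most $n^\gamma$, with $\frac1w<\gamma<\frac1{w-1}$ &
$2^{n/(w+1)+o(n)}$
\end{tabular}
\end{center}

In the last line $\gamma$ and the integer $w\geq2$ are fixed. Each line
comprises an example and an upper bound, and is unchanged if only minimal
formulae are admitted as inputs.

Section~\ref{sec-prelim} fixes the notation. Section~\ref{sec-forget} defines
the worst-case size, relates it to earlier work and turns it into a counting
problem. Section~\ref{sec-horn} deals with Horn formulae, where the difficult
part is the upper bound. Section~\ref{sec-general} deals with arbitrary CNF
formulae and with the number of forgotten variables. All proofs are in the
appendix.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Formulae}

A formula is a finite set of clauses, read as their conjunction. Its size
$\size A$ is the total number of literals in its clauses. It is minimal if no
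equivalent formula has smaller size. Logarithms are in base two.

A clause is Horn if it has at most one positive literal, and definite if it has
exactly one. A definite clause is also written as a rule $B\to x$. The body $B$
is the set of its negated variables and the head $x$ is its positive variable.
Forward chaining starts from a set of variables and repeatedly adds the head of
a rule whose body is already in the set. A Horn formula is unsatisfiable
exactly when forward chaining from the empty set derives all variables of some
clause that has no positive literal.

\subsection{Monotone functions}

A monotone Boolean function $\varphi$ is seen as accepting sets of variables.
Its {\em minimal sets} are the accepted sets that have no accepted proper
subset. Two immediate facts are used throughout. Every minimal set of
$\varphi\vee\psi$ is a minimal set of $\varphi$ or of $\psi$. Every minimal set
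of $y\wedge\varphi$ is $I\cup\{y\}$ for some minimal set $I$ of $\varphi$.

\section{Forgetting}
\label{sec-forget}

The alphabet is divided into the variables $X$ to forget and the variables $Y$
to remember. The following definition is the model-based form of the one
in~\cite{ghosts}.

\begin{definition}
A formula $F$ over $Y$ expresses forgetting $X$ from $A$ if its models are
exactly the assignments to $Y$ that extend to a model of $A$. The size after
forgetting is the least size of such a formula $F$.
\end{definition}

\subsection{Worst-case size of forgetting}

\begin{definition}
$W(n)$ is the largest size after forgetting, over all formulae $A$ with
$\size A\leq n$ and all sets $X$. The same maximum is $W_H(n)$ when $A$ is
restricted to be Horn, and $W(n,k)$ when $X$ is restricted to have at most $k$
variables.
\end{definition}

Liberatore~\cite{ghosts} requires the original formula to be minimal, so that a
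change in size is really due to forgetting. This requirement does not affect
the three functions. A minimal formula equivalent to $A$ is no larger than $A$
and has the same size after forgetting. It consists of prime implicates of $A$,
and is therefore Horn if $A$ is.

The closest earlier results are the exponential examples of Fischer, Jou and
Tsou~\cite{fjt} and of Liberatore~\cite{common}. On the side of algorithms are
the method of Gottlob~\cite{gottlob} for functional dependencies and the
polynomial-space method for Horn formulae in~\cite{common}. Matching bounds on
the base of $W_H(n)$ or $W(n)$ do not appear to have been published.

Sharp bounds exist for related quantities. The model for all of them is the
$3^{n/3}$ bound of Moon and Moser~\cite{mm} on the number of maximal cliques.
Others concern the number of prime implicants in terms of the number of
variables or terms~\cite{cm,sst}, and the cost of converting CNF into
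DNF~\cite{mrw}. Counting the prime implicates of the original formula does not
give the Horn bound of this article. The formula
$\{y_i\to x_i\mid i\leq m\}\cup\{\{x_1,\ldots,x_m\}\to g\}$ has size $n=3m+1$
and at least $2^m$ prime implicates, exponentially more than $3^{n/7}$.

\subsection{Cores}

Every clause $C$ splits into the part $C_X$ over $X$ and the part $C_Y$ over
$Y$. It is {\em hard} if $C_Y$ is empty and {\em soft} otherwise. The
remembered variables can switch off a soft clause by satisfying $C_Y$. They
cannot switch off a hard one.

\begin{definition}
A set $S$ of soft clauses of $A$ is conflicting if $\{C_X\mid C\in S\}$ is
inconsistent with the hard clauses of $A$. A core is a conflicting set that has
no conflicting proper subset.
\end{definition}

Forgetting says that some clause of each core is switched off. This is the
familiar use of selector variables; the doped formulae of Gwynne and
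Kullmann~\cite{gk} rest on the same idea.

\begin{lemma}
\label{cores}
The clauses $\bigvee_{C\in S}C_Y$, one for each core $S$, express forgetting
$X$ from $A$. Hence the size after forgetting is at most $\size A$ times the
number of cores. If the parts $C_Y$ of the soft clauses are single literals
over distinct variables, the size after forgetting is exactly the sum of the
cardinalities of the cores.
\end{lemma}

What remains is to find how many cores a formula of size $n$ can have.

\section{Worst-case size after forgetting, Horn case}
\label{sec-horn}

In this section and in its proofs, $\alpha=3^{1/7}$. The lower bound is the
example of~\cite{fjt} with three alternatives in place of two.

\begin{lemma}
\label{horn-example}
For every $m\geq1$, some definite Horn formula of size $7m+1$ has size
$(m+1)3^m$ after forgetting $m$ variables.
\end{lemma}

The upper bound is proved on rules that derive a goal from some inputs.

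\begin{definition}
A program $P$ is a finite set of rules together with a set of variables $G$,
the goal. Each of its variables is either an input or internal, and all heads
are internal. The size of a rule $B\to x$ is $|B|+1$, and $\size P$ is $|G|$
plus the sizes of the rules. The function $\varphi_P$ accepts a set of inputs
if forward chaining from it derives all of $G$.
\end{definition}

The forgotten variables become the internal variables, and each soft clause is
represented by an input.

\begin{lemma}
\label{programs}
Let $A$ be a Horn formula of size $n$ without the empty clause. Let $\nu$ be
the number of its clauses $C$ such that $C_X$ has no positive literal. One can
build in polynomial time $\nu$ programs, each of size at most $n-\nu+1$ and
with internal variables in $X$, such that the cores of $A$ are the minimal sets
of the disjunction of their functions.
\end{lemma}

The aim is to show that $\varphi_P$ has at most $\alpha^{\size P}$ minimal
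sets. The constant comes from the inequality $d\leq\alpha^{2d+1}$, which is
tight for $d=3$. A variable with $d$ rules of nonempty body offers $d$ choices.
It takes at least $2d$ literals for the rules and one more for being used.

This count is not yet a proof. A literal that uses a variable is also part of a
rule of another variable, and cannot pay for both. Moreover, in a cyclic
program a variable that is known to be derived cannot simply be replaced by
true, since it may be derived too late. The proof therefore has two stages. The
first removes some local patterns by branching, as is customary for exponential
algorithms~\cite{fk}. The second counts the minimal sets when no such pattern
is left.

The {\em rules of} $x$ are those with head $x$, and $s(x)$ is their total size.
The number of occurrences of $x$ in bodies and in the goal is $f(x)$. An
internal variable is {\em private} if $f(x)=1$ and {\em shared} if $f(x)\geq2$.
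A rule is {\em short} if its body has one variable and {\em long} if it has
more. A short rule is an {\em input rule} if its body is an input, and a
{\em link} if its body is internal.

\begin{definition}
A program is reduced if it satisfies the following conditions.
\begin{description}
\item[R1] No body is empty, no rule has its head in its body, and every
internal variable has a rule.
\item[R2] Every nonempty set $Z$ of internal variables has a member that occurs
in the goal or in the body of a rule whose head is not in $Z$.
\item[R3] If a variable has exactly one rule, the variable is shared and the
rule is long.
\item[R4] The body of every link is a shared variable.
\item[R5] If $z$ has an input rule, then $s(z)+f(z)\leq8$ and $z$ is not the
body of a link.
\item[R6] If all rules of a shared variable are short, at least two of them are
links.
\end{description}
\end{definition}

\begin{lemma}
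\label{split}
If $P$ is not reduced, one can find in polynomial time programs
$P_1,\ldots,P_j$, possibly with $j=0$, such that
$\sum_i\alpha^{\size{P_i}}<\alpha^{\size P}$ and
$\varphi_P=\psi_1\vee\cdots\vee\psi_j$. Each $\psi_i$ is either $\varphi_{P_i}$
or its conjunction with an input.
\end{lemma}

In a reduced program, the private variables form trees that hang from the
shared variables and from the goal. A minimal set is described by one choice
for each tree. Recording the choice among the links of a shared variable would
be too expensive. It can be omitted, provided that the bodies of these links
declare whether they are used. The proof decides which variables make such a
declaration, and moves fractions of a literal along the links to pay for it.

\begin{lemma}
\label{reduced}
If $P$ is reduced and has size $n$, a list of at most $\alpha^n$ sets that
includes all minimal sets of $\varphi_P$ can be produced in time
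$\alpha^n n^{O(1)}$.
\end{lemma}

The two stages combine into an upper bound that matches the example.

\begin{theorem}
\label{horn}
Forgetting any set of variables from a Horn formula of size $n$ is expressed by
a formula of at most $3\cdot3^{n/7}$ clauses, each of at most $n$ literals.
Such a formula, not necessarily minimal, can be computed in time
$3^{n/7}n^{O(1)}$. Moreover, $W_H(n)=\Theta(n\,3^{n/7})$, and the lower bound
holds for definite Horn formulae.
\end{theorem}

The running time is optimal in the worst case up to a polynomial factor,
because the output may have to be that long.

Functional dependencies with one attribute on the right behave as definite Horn
clauses~\cite{fagin}, and projecting them on a subset of the attributes is
forgetting. The theorem therefore also gives the worst-case size of the
smallest cover of a projection, when both the dependencies and the cover are
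written in this form and size counts attribute occurrences.

\section{Worst-case size after forgetting, general case}
\label{sec-general}

A core either contains a given soft clause or does not. If every soft clause
had three literals or more, the bound $2^{n/3}$ would be immediate. The
obstacle is the soft clauses with one forgotten literal, which may offer a
binary choice for only two literals. It turns out that either a hard clause
supplies the third literal, or the rest of the core settles the choice.

\begin{lemma}
\label{general-upper}
A formula of size $n\geq1$ has at most $2^{n/3}+n^2$ cores.
\end{lemma}

Reaching this bound requires almost all of the formula to be spent on soft
clauses, and these must have nearly as many cores as subsets. Taking exactly
half of each of many disjoint blocks gives a large enough family. Families of
this kind are standard examples for minimal transversals~\cite{ccgk}. However,
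a separate counter for each block would take a constant fraction of the
formula. Addressing the blocks as the rows of a grid lets them share one
counter. Grids are used to similar effect in encodings of cardinality
constraints~\cite{chen,kps}.

\begin{lemma}
\label{grid}
For every integer $w\geq2$ there is a constant $K$ with the following property.
For all integers $b,m\geq1$ there are a formula $A$ with at most $w+1$ literals
per clause and a set $X$ such that
\[
\size A\leq 2(w+1)\,m\,b^{w-1}+K(b+m),\qquad |X|\leq K(b+m),
\]
and the size after forgetting $X$ from $A$ is at least
$\binom{2m}{m}^{b^{w-1}}$.
\end{lemma}

The case $w=2$ is the matrix of the introduction.

\begin{theorem}
\label{general}
$2^{n/3-O(\sqrt{n\log n})}\leq W(n)\leq n\,2^{n/3}+n^3$. The lower bound holds
for formulae with at most three literals per clause.
\end{theorem}

Larger values of $w$ forget fewer variables at the price of longer clauses.
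This price cannot be avoided. Few variables can only form few short clauses
$C_X$, and a core never contains two clauses with the same $C_X$.

\begin{lemma}
\label{few}
Let $w\geq2$ be an integer. If $\size A\leq n$ and $|X|\leq k$, the number of
cores is at most
\[
2^{n/(w+1)}\sum_{i\leq(2k+1)^{w-1}}\binom ni .
\]
If in addition $A$ is Horn and $n,k\geq1$, it is also at most $n(1+n/k)^k$.
\end{lemma}

\begin{theorem}
\label{steps}
For every integer $w\geq2$ there is a constant $K_w$ with the following
property. Let $k=k(n)$ satisfy $k\geq K_w n^{1/w}$ and, if $w\geq3$, also
$k=o(n^{1/(w-1)})$. Then
\[
W(n,k)=2^{n/(w+1)+o(n)}.
\]
The lower bound holds for formulae with at most $w+1$ literals per clause.
\end{theorem}

The exponent does not rise gradually with the number of forgotten variables. It
is asymptotically $n/4$ for $n^{0.34}$ variables, and still $n/4$ for
$\sqrt n/\log n$. At a large enough constant times $\sqrt n$ it is $n/3$, and it
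never rises again. Horn formulae behave differently: by the second part of
Lemma~\ref{few}, forgetting $o(n)$ variables from them always gives size
$2^{o(n)}$.

\section{Conclusions}

When formulae are in CNF and size counts literals, the base of the worst-case
growth due to forgetting is $3^{1/7}$ for Horn formulae and $2^{1/3}$ in
general. The two worst cases have different causes. The Horn one multiplies
independent choices, and needs linearly many forgotten variables. The general
one applies a single constraint to many groups of remembered variables, and
needs only $O(\sqrt n)$.

The Horn bound is tight up to a constant factor. The general one leaves a gap
of $O(\sqrt{n\log n})$ in the exponent. Theorem~\ref{steps} locates each step
up to a constant factor in the number of variables, but does not describe the
transition within a step.

The lower bounds depend on the result being in CNF. The examples have short
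results if arbitrary formulae are allowed. Determining the worst case for such
results would require lower bounds for general formulae, on which this article
says nothing. The base is also open for Horn formulae whose clauses have
bounded length, since the extremal example contains a long clause.

\appendix
\section{Proofs}

\again{Lemma~\ref{cores}}{forgetting is expressed by one clause for each core}

\begin{proof}
Given an assignment $M$ to $Y$, let $S_M$ be the set of soft clauses whose part
$C_Y$ is false in $M$. The assignment extends to a model of $A$ if and only if
$S_M$ is not conflicting. This means that $S_M$ contains no core, that is, $M$
satisfies $\bigvee_{C\in S}C_Y$ for every core $S$. Each of these clauses has
at most $\size A$ literals. The tautologies among them may be dropped.

Now let each $C_Y$ be a literal $l_C$, over distinct variables, and let $F$
express forgetting. For a core $S$, take an assignment that falsifies $l_C$
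exactly when $C\in S$. It falsifies some clause $D$ of $F$. Flipping any one
$l_C$ with $C\in S$ produces a model of $F$, so $D$ contains all these
literals. It contains no other $l_C$, because the others are true. Thus $D$
determines $S$ and has at least $|S|$ literals. This proves
$\size F\geq\sum_S|S|$, and the formula of the first part has exactly this
size.
\end{proof}

\again{Lemma~\ref{horn-example}}{the Horn example}

\begin{proof}
Take the rules $y_{ij}\to x_i$ for $1\leq i\leq m$ and $1\leq j\leq3$, and the
rule $\{x_1,\ldots,x_m\}\to g$. Their size is $7m+1$. Forget
$X=\{x_1,\ldots,x_m\}$. Every clause is soft and has one remembered variable of
its own. A core consists of the last rule and one rule $y_{ij}\to x_i$ for each
$i$. There are $3^m$ cores of cardinality $m+1$, and Lemma~\ref{cores} applies.
\end{proof}

\again{Lemma~\ref{programs}}{from Horn formulae to programs}

\begin{proof}
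Introduce an input $y_C$ for each soft clause $C$, and identify sets of soft
clauses with sets of inputs. Whenever $C_X$ is a definite clause $B\to x$, form
the rule $B\to x$ if $C$ is hard and $B\cup\{y_C\}\to x$ if $C$ is soft. All
programs have these rules. Each of the other $\nu$ clauses $C$ gives one
program. Its goal comprises the variables of $C_X$, and also $y_C$ if $C$ is
soft.

By the forward chaining criterion, a set of soft clauses is conflicting if and
only if one of the programs accepts it. Each rule and each goal is no larger
than the clause it comes from. Each program leaves out $\nu-1$ nonempty
clauses, so its size is at most $n-\nu+1$.
\end{proof}

\bigskip
The next proofs use the following values, truncated to three decimals.
\[
\begin{array}{c|ccccccccc}
i&1&2&5&6&7&9&10&11&12\\ \hline
\alpha^i&1.169&1.368&2.191&2.564&3&4.106&4.803&5.620&6.575
\end{array}
\]
In particular $\alpha>7/6$, $\alpha^2>4/3$ and $\alpha^{9/2}>2$. They also use
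\begin{equation}
\label{basic}
d\leq\alpha^{2d+1}\qquad\mbox{for every integer }d\geq1.
\end{equation}
For $d\leq3$ this follows from the table. From $d=3$ on, increasing $d$ by one
multiplies the left side by at most $4/3$ and the right side by $\alpha^2$.

\again{Lemma~\ref{split}}{a program that is not reduced can be split}

\begin{proof}
Let $n=\size P$. For an internal variable $z$, let $P[z]$ result from deleting
the rules of $z$ and removing $z$ from all bodies and from the goal. It has the
function that $P$ would have if $z$ were given as true.

Consider the first condition that $P$ violates. For R1--R4, we either find that
$\varphi_P$ is false and take $j=0$, or we find one smaller program with the
same function.

\medskip\noindent{\bf R1.}
If a rule of $z$ has an empty body, use $P[z]$. If a rule has its head in its
body, delete it. An internal variable without rules is never derived. If it is
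in the goal, $\varphi_P$ is false. Otherwise it occurs in the body of some
rule, which can be deleted.

\medskip\noindent{\bf R2.}
If $Z$ violates the condition, its variables affect neither the goal nor the
other variables. Delete their rules, which exist by R1. Such a set exists
exactly when some internal variables cannot be reached from the goal by moving
from heads to bodies, and then these variables form one. It can therefore be
found in polynomial time. From now on every internal variable is private or
shared, by R2 for singletons.

\medskip\noindent{\bf R3.}
Let $B\to x$ be the only rule of $x$. Delete it, and replace $x$ by $B$ in all
bodies and in the goal. The function is unchanged. If $x$ is private or
$|B|=1$, the size decreases by at least two.

\medskip\noindent{\bf R4.}
Let $x\to u$ be a link with $x$ private. Delete it, and change the head of each
rule of $x$ into $u$. The function is unchanged because $x$ has no other use.

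\medskip\noindent{\bf R5.}
Let $y\to z$ be an input rule of a variable $z$ that violates the condition,
and let $P_1$ be $P$ without this rule. Distinguishing whether $y$ is true
gives
\[
\varphi_P=\varphi_{P_1}\vee(y\wedge\varphi_{P[z]}).
\]
We find a program $P_2$ of size at most $n-9$ that has the function of $P[z]$.
If $s(z)+f(z)\geq9$, take $P[z]$ itself. The two savings add up because $z$ is
not in the bodies of its own rules.

Otherwise there is a link $z\to x$. Then $x$ is always derived in $P[z]$, and
we take $P_2=P[z][x]$. Both $z$ and $x$ have a short rule. By R3 each has at
least two rules, so $s(z)+s(x)\geq8$. By R2 for $\{z,x\}$, one of the two
variables has an occurrence outside these rules, and it is removed as well.

In both cases,
\[
\alpha^{\size{P_1}}+\alpha^{\size{P_2}}\leq\alpha^{n-2}+\alpha^{n-9}
=\tfrac43\,\alpha^{n-2}<\alpha^n.
\]

\medskip\noindent{\bf R6.}
Let the rules of the shared variable $z$ be $y_1\to z,\ldots,y_{d-1}\to z$ and
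$v\to z$, where the $y_i$ are inputs and $v$ is any variable. By R3, $d\geq2$.
Let $P'$ result from deleting these rules and replacing $z$ by $v$. Then
\[
\varphi_P=\varphi_{P'}\vee\bigvee_{i<d}(y_i\wedge\varphi_{P[z]}).
\]
The sizes satisfy $\size{P'}\leq n-2d$ and $\size{P[z]}\leq n-2d-2$. The sum to
be bounded is thus at most $\alpha^{n-2d-2}(\alpha^2+d-1)$. It is less than
$\alpha^n$ if $d+0.37<\alpha^{2d+2}$. For $d=2$ this is $2.37<\alpha^6$. For
$d\geq3$ we have $d+0.37<\alpha d\leq\alpha^{2d+2}$ by~(\ref{basic}).
\end{proof}

\again{Lemma~\ref{reduced}}{the minimal sets of a reduced program}

\begin{proof}
The proof has four steps. The program is divided into trees, and the choices in
each tree are bounded. Then each minimal set is given a code, and the codes are
counted.

\medskip\noindent{\bf Trees.}
A rule is {\em compound} if its body contains a private variable, and
{\em plain} otherwise. An {\em expansion} of a rule consists of the rule and an
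expansion of each private variable in its body. An expansion of a variable is
an expansion of one of its rules. An expansion of the goal consists of the goal
and an expansion of each private variable in it. An expansion {\em mentions}
the variables in the bodies of all its rules; an expansion of the goal also
mentions the variables of $G$.

This recursion is well founded. Indeed, a cycle of private variables, each
occurring in a rule of the next, would violate R2.

Let $p$ count the expansions, and let $t$ be the size including all the private
variables below. For a rule $r=(B\to x)$, with $v$ ranging over the private
variables of $B$,
\[
p(r)=\prod_v p(v),\qquad t(r)=|B|+1+\sum_v t(v).
\]
For a set of rules, $p$ and $t$ are the sums over its members. For a variable,
they are the sums over its rules. For the goal, $p(G)=\prod_v p(v)$ and
$t(G)=|G|+\sum_v t(v)$, with $v$ ranging over the private variables of $G$.

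Starting from a private variable and following the unique occurrences leads to
the goal or to a rule of a shared variable. Every rule is therefore counted
exactly once in
\begin{equation}
\label{total}
n=t(G)+\sum_{z\ {\rm shared}}t(z).
\end{equation}

\medskip\noindent{\bf Choices in a tree.}
The following two bounds are proved together, by induction on the recursion.
\begin{align}
p(v)&\leq\alpha^{t(v)+1}
&&\mbox{for every private variable $v$;}\label{private}\\
p(R)+1&\leq\alpha^{t(R)}
&&\mbox{for every set $R$ of rules that includes a compound one.}
\label{compound}
\end{align}

First consider a single compound rule, and write $p$ and $t$ for its values. It
is long by R4. Each private variable $v$ in its body has $t(v)\geq4$ by R1 and
R3, and satisfies~(\ref{private}) by induction.

Suppose that the body also has a variable that is not private. Then $t\geq7$
and $p\leq\alpha^{t-2}$. If $t\leq8$, the integer $p$ is at most $2$, so
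$p+1\leq3\leq\alpha^t$. If $t\geq9$, then $\alpha^{t-2}\geq3$, so
$p+1\leq\frac43\alpha^{t-2}\leq\alpha^t$.

Suppose instead that the whole body is private. Then $t\geq11$ and
$p\leq\alpha^{t-1}$. If $t=11$, then $p+1\leq5<\alpha^{11}$. If $t=12$, then
$p+1\leq6<\alpha^{12}$. If $t\geq13$, then $\alpha^{t-1}>6$, so
$p+1\leq\frac76\alpha^{t-1}\leq\alpha^t$.

Adding a rule $r$ to a set $R$ that includes a compound rule
preserves~(\ref{compound}). If $r$ is compound, this is because
$p(R)+p(r)+1\leq(p(R)+1)(p(r)+1)$. If $r$ is plain, then $p(r)=1$ and
$t(r)\geq2$, and $t(R)\geq7$ gives
$\alpha^{t(R)}+1\leq\frac43\alpha^{t(R)}\leq\alpha^{t(R)+2}$.

For a private variable $v$ with a compound rule, (\ref{private}) follows
from~(\ref{compound}). If $v$ has $d$ rules and they are all plain, then
$p(v)=d$ and $t(v)\geq2d$, and it follows from~(\ref{basic}). This completes
the induction. A consequence of~(\ref{private}) is
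\begin{equation}
\label{goal}
p(G)\leq\alpha^{t(G)}.
\end{equation}

\medskip\noindent{\bf Codes.}
A {\em bridge} is a link whose head is shared. Its body is shared as well, by
R4. Let $e(z)$ be the number of bridges whose body is $z$. A shared variable
$z$ is {\em lazy} in the following cases, and {\em eager} otherwise:
\begin{itemize}
\item $e(z)=0$;
\item $z$ has exactly one rule, this rule is plain, and $e(z)\leq2$;
\item $z$ has exactly two rules, both plain and long, and $e(z)=1$.
\end{itemize}
A rule is {\em hidden} if it is a bridge whose body is eager. All other rules
are {\em visible}.

The {\em symbols} of a shared variable $z$ are the expansions of its visible
rules. It has the further symbol $*$ if it is eager or has a hidden rule. Let
$q(z)\geq1$ be the number of its symbols. A {\em code} consists of an expansion
of the goal and one symbol for each shared variable.

A code is decoded as follows. Let $D$ be the least set of shared variables that
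contains:
\begin{itemize}
\item every eager variable whose symbol is not $*$;
\item every shared variable mentioned by the expansion of the goal or by the
symbol of a member of $D$.
\end{itemize}
The symbol $*$ mentions nothing. The decoded set comprises the inputs mentioned
by the expansion of the goal and by the symbols of the members of $D$.

We show that every minimal set $I$ of $\varphi_P$ is the decoding of a code.
Run forward chaining from $I$, one rule at a time. The {\em chosen} rule of a
derived internal variable is the one that first derives it. Let $U$ be the set
of internal variables reached from the goal by moving from heads to bodies of
chosen rules. The inputs in the goal and in the chosen rules of $U$ belong to
$I$ and suffice to derive the goal. By minimality they are exactly $I$.

The chosen rules give an expansion of the goal and of every variable in $U$.
The code uses this expansion of the goal. A shared variable in $U$ gets its
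expansion if its chosen rule is visible, and $*$ otherwise. A shared variable
outside $U$ gets $*$ if it is eager, and an arbitrary symbol if it is lazy.

Induction on the construction of $D$ shows that $D\subseteq U$. Thus the
arbitrary symbols are never read, and the decoded set is contained in $I$.

For the converse, let $u$ be an input of $I$ or a lazy variable of $U$. It
occurs in the goal or in the chosen rule of a variable of $U$. Follow the
unique occurrences of private variables from there. This shows that $u$ is
mentioned by the expansion of the goal, or by the expansion of a shared
variable $z'\in U$ that is derived after $u$. In the second case the chosen
rule of $z'$ is visible, because a hidden rule only mentions an eager variable.

It follows that $D$ contains every shared variable of $U$ whose chosen rule is
visible. For the eager ones this holds by definition. For the lazy ones it
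follows from the previous paragraph, by induction in the reverse order of
derivation. The same paragraph then shows that every input of $I$ is in the
decoded set.

\medskip\noindent{\bf Number of codes.}
Give each shared variable $z$ the budget $t(z)$, and make the following
transfers. Each hidden bridge moves $1/2$ from its head to its body. Each
visible bridge moves $3/2$ from its body to its head. Let $\beta(z)$ be the
final budget.

The rules of $z$ contribute to $\beta(z)$ as follows. An input rule contributes
$2$, a hidden bridge $3/2$, a visible bridge $7/2$, and a long rule $r$
contributes $t(r)\geq3$. In addition, $z$ gains $e(z)/2$ if it is eager and
loses $3e(z)/2$ if it is lazy. We prove $q(z)\leq\alpha^{\beta(z)}$ by taking
the first case that applies.

\begin{enumerate}
\item {\em The variable is lazy and $e(z)\geq1$.} If it has one rule, this is
plain, and long by R3. Then $q(z)=1$ and $\beta(z)\geq3-3=0$. If it has two
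rules, then $q(z)=2$ and $\beta(z)\geq6-3/2=9/2$. In all later cases $z$ loses
nothing as the body of a bridge.

\item {\em It has a compound rule.} Let $R$ be the set of its visible rules,
which includes the compound one. By~(\ref{compound}),
$q(z)\leq p(R)+1\leq\alpha^{t(R)}\leq\alpha^{\beta(z)}$.

\item {\em Its rules are plain, and one is an input rule.} By R5, $e(z)=0$ and
$s(z)\leq6$; in particular $z$ is lazy. By R3 and R6, its other rules are
either one long rule or two links. With one long rule, $q(z)=2$ and
$\beta(z)\geq5$. With two links, the pair $(q(z),\beta(z))$ is $(3,9)$, $(3,7)$
or $(2,5)$ when zero, one or two of them are hidden.

\item {\em Its rules are plain, and none is an input rule.} Let $d$ be the
number of its visible rules. Each contributes at least $3$.
\begin{itemize}
\item Suppose that $z$ has a hidden rule. Then $q(z)=d+1$ and
$\beta(z)\geq3d+3/2$. This suffices for $d=0$, and for $d=1$ because
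$\alpha^{9/2}>2$. For $d\geq2$ it gives $\beta(z)\geq2d+3$, and~(\ref{basic})
applies to $d+1$.

\item Suppose that $z$ has no hidden rule and is lazy. Then $q(z)=d\geq1$ and
$\beta(z)\geq3d\geq2d+1$, and~(\ref{basic}) applies.

\item Suppose that $z$ has no hidden rule and is eager. Then $q(z)=d+1$,
$d\geq1$ and $e(z)\geq1$. If $d=1$, being eager means $e(z)\geq3$, so
$\beta(z)\geq9/2$. If $d=2$, being eager means that $e(z)\geq2$ or that one of
the rules is a visible bridge; either way $\beta(z)\geq7$. If $d\geq3$, then
$\beta(z)\geq3d\geq2d+3$, and~(\ref{basic}) applies to $d+1$.
\end{itemize}
\end{enumerate}

The transfers do not change the sum of the budgets. By~(\ref{total})
and~(\ref{goal}), the number of codes is
\[
p(G)\prod_z q(z)\leq\alpha^{t(G)+\sum_z\beta(z)}=\alpha^n.
\]
The codes can be enumerated by backtracking, since every partial choice extends
to a code. Generating and decoding each takes polynomial time. The decoded sets
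form the required list.
\end{proof}

\again{Theorem~\ref{horn}}{the Horn case}

\begin{proof}
Given a program $P$, apply Lemma~\ref{split} recursively. Sizes strictly
decrease, so the recursion has depth at most $\size P$. Each leaf $Q$ is
reduced or is found to have the false function. The sum of $\alpha^{\size Q}$
over the leaves is at most $\alpha^{\size P}$, which also bounds their number.

At each reduced leaf take the list of Lemma~\ref{reduced}, and add to each of
its sets the inputs that were conjoined along the branch. By the two facts on
monotone functions, the resulting sets include all minimal sets of $\varphi_P$.
There are at most $\alpha^{\size P}$ of them, and the time is
$\alpha^{\size P}$ times a polynomial.

Now let $A$ be a Horn formula of size $n$. If it contains the empty clause,
this clause expresses forgetting. Otherwise, do the above for each program of
Lemma~\ref{programs}. This lists at most $\nu\alpha^{n-\nu+1}$ sets, including
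all cores. Since $7/6<\alpha<6/5$, the factor $\nu\alpha^{1-\nu}$ is largest at
$\nu=6$, where it is $6/\alpha^5<3$.

Whether a listed set is a core is decided by at most $n+1$ Horn satisfiability
tests. Lemma~\ref{cores} turns the cores into the required formula. Hence
$W_H(n)\leq3n\,3^{n/7}$. Lemma~\ref{horn-example} with
$m=\lfloor(n-1)/7\rfloor$ gives $W_H(n)=\Omega(n\,3^{n/7})$.
\end{proof}

\again{Lemma~\ref{general-upper}}{at most $2^{n/3}+n^2$ cores}

\begin{proof}
If the empty set is a core, it is the only one. Otherwise at most
$n+\binom n2\leq n^2$ cores have fewer than three clauses. We show that at most
$2^{n/3}$ have three or more.

Call a soft clause $C$ a {\em unit on $x$} if $C_X$ is $x$ or $\neg x$, and
{\em wide} if $C_X$ has at least two literals. Let $u_x$ be the number of units
on $x$, and $m$ the number of wide clauses. Let $H\subseteq X$ be the set of
variables that occur in hard clauses. Counting literals gives
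\[
3m+2\sum_{x\in X}u_x+|H|\leq n.
\]

Let $S$ be a core of at least three clauses. It has no clause with $C_X$ empty,
since that clause would be conflicting alone. It has at most one unit on each
variable: of two with the same sign one is redundant, and two with opposite
signs are conflicting alone. Let $S'$ be the set of its wide clauses.

For $x\in X\setminus H$, we claim that $S$ has a unit on $x$ if and only if $x$
occurs in $S'$ with exactly one sign. Note first that $x$ cannot occur in $S$
with exactly one sign. If it did, setting $x$ would satisfy the clauses that
contain it without affecting any other clause of $S$ or any hard clause. The
set $S$ would then remain conflicting without these clauses.

If $S$ has no unit on $x$, this remark shows that $x$ occurs in $S'$ with both
signs or not at all. If $S$ has a unit with literal $l$ on $x$, the remark
shows that $S'$ contains the opposite literal. It does not contain $l$, because
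a wide clause containing $l$ would be redundant. This proves the claim.

There are at most $2^m$ choices for $S'$. Fix one. For $x\in H$, the core has
one of the units on $x$ or none, which makes $u_x+1\leq2^{(2u_x+1)/3}$ choices.
For $x\notin H$ the presence of a unit is determined by $S'$, which leaves at
most $\max(1,u_x)\leq2^{2u_x/3}$ choices. Both inequalities hold for
$u_x\leq2$ by inspection, and for larger values because $3/2<2^{2/3}$. The
product of all these numbers is at most $2^{n/3}$.
\end{proof}

\again{Lemma~\ref{grid}}{the grid example}

\begin{proof}
Take variables $a_{hi}$ for $1\leq h<w$ and $1\leq i\leq b$, and variables
$z_j$ for $1\leq j\leq2m$. Consider the following constraint:
\begin{quote}
for each $h$ at least one $a_{hi}$ is true, and at least $m+1$ of the $z_j$ are
true.
\end{quote}
Every symmetric Boolean function has a circuit of linear size with gates of
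fan-in two~\cite[Chapter~3]{wegener}. For fixed $w$, the constraint therefore
has a circuit of size $O(b+m)$. Introducing a variable for each
gate~\cite{tseitin} turns it into a formula $T$ of size $O(b+m)$ with at most
three literals per clause. An assignment to the variables $a_{hi}$ and $z_j$
extends to a model of $T$ if and only if it meets the constraint. Let $X$ be
the set of all variables of $T$.

A {\em row} is a tuple $r\in\{1,\ldots,b\}^{w-1}$. The formula $A$ consists of
$T$ and, for each row $r$ and each $j$, the clause
\[
\neg a_{1r_1}\vee\cdots\vee\neg a_{w-1,r_{w-1}}\vee\neg z_j\vee y_{rj},
\]
where the $y_{rj}$ are distinct remembered variables. The bounds on $\size A$,
on $|X|$ and on the length of the clauses hold by construction. The hard
clauses are those of $T$.

We show that a set $S$ of soft clauses is conflicting if and only if it has at
least $m$ clauses in every row.

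Suppose that $S$ has at most $m-1$ clauses in row $r$. Make $a_{hi}$ true
exactly when $i=r_h$. Make $z_j$ true exactly when the clause of $r$ and $j$ is
not in $S$. This meets the constraint. The clauses of $S$ in row $r$ are
satisfied by $\neg z_j$, and those in other rows by some $\neg a_{hi}$. So $S$
is not conflicting.

Conversely, suppose that a model of $T$ satisfies $C_X$ for all $C\in S$. For
some row $r$ it makes all $a_{hr_h}$ true, and it makes at least $m+1$ of the
$z_j$ true. The corresponding clauses of row $r$ have $C_X$ false, so they are
not in $S$. At most $m-1$ clauses of that row are in $S$.

The cores are therefore the sets with exactly $m$ of the $2m$ clauses of each
row. There are $\binom{2m}{m}^{b^{w-1}}$ of them, all nonempty, and the last
part of Lemma~\ref{cores} applies.
\end{proof}

\again{Theorem~\ref{general}}{the general case}

\begin{proof}
The upper bound follows from Lemmas~\ref{cores} and~\ref{general-upper}.

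For the lower bound let $n$ be large, and apply Lemma~\ref{grid} with $w=2$.
Take $b=\lfloor\sqrt{n/\log n}\rfloor$ and the largest $m$ such that
$6mb+K(b+m)\leq n$. Then $m=\Theta(\sqrt{n\log n})$, and maximality gives
$6mb\geq n-O(b+m)$. Since $\binom{2m}{m}\geq2^{2m}/(2m+1)$,
\[
\log W(n)\geq2mb-b\log(2m+1)\geq n/3-O(\sqrt{n\log n}).\qedhere
\]
\end{proof}

\again{Lemma~\ref{few}}{cores when few variables are forgotten}

\begin{proof}
A soft clause whose part $C_X$ has at least $w$ literals has size at least
$w+1$. There are at most $n/(w+1)$ such clauses, and so at most $2^{n/(w+1)}$
ways of choosing among them.

The other soft clauses have at most $(2k+1)^{w-1}$ distinct parts $C_X$. A core
does not contain two clauses with the same $C_X$. It therefore contains at most
$(2k+1)^{w-1}$ of these clauses, chosen among at most $n$. This proves the
first bound.

Let $A$ be Horn. If it contains the empty clause, it has one core. Otherwise
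Lemma~\ref{programs} gives at most $n$ programs, each with at most $k$ internal
variables and at most $n$ rules. A minimal set of a program consists of the
inputs in the goal and in the rules of one derivation. This derivation uses at
most one rule of each variable. If $x$ has $d_x$ rules, the program thus has at
most $\prod_x(1+d_x)$ minimal sets. This is at most $(1+n/k)^k$ by the
inequality between the arithmetic and geometric means.
\end{proof}

\again{Theorem~\ref{steps}}{the steps of the exponent}

\begin{proof}
For the lower bound let $n$ be large. Apply Lemma~\ref{grid} with
$b=\lfloor n^{1/w}\rfloor$ and the largest $m$ such that
$2(w+1)mb^{w-1}+K(b+m)\leq n$. Then $m=\Theta(n^{1/w})$, so
$|X|\leq K_wn^{1/w}$ for a constant $K_w$. Maximality gives
$2(w+1)mb^{w-1}\geq n-O(n^{1-1/w})$. Hence, for $k\geq K_wn^{1/w}$,
\[
\log W(n,k)\geq b^{w-1}\bigl(2m-\log(2m+1)\bigr)
\geq\frac n{w+1}-O(n^{1-1/w}\log n).
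\]

For $w=2$ the upper bound is that of Theorem~\ref{general}. For $w\geq3$, the
assumption on $k$ makes $\delta=(2k+1)^{w-1}/n$ tend to zero. Therefore
\[
\sum_{i\leq\delta n}\binom ni\leq({\rm e}/\delta)^{\delta n}=2^{o(n)}.
\]
Lemmas~\ref{cores} and~\ref{few} then give $W(n,k)\leq2^{n/(w+1)+o(n)}$.
\end{proof}

\end{document}
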